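\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\intercal}

\begin{document}

\title{Training Dynamics of Stacked Contrastive Learning:\\ Online SGD Inverts a Deep Random Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter analyzes the training of a multi-channel, multi-layer contrastive model from random initialization. The data are produced by a nonlinear network of width $N$ and any fixed depth $L$, with dense random orthogonal weights and a known odd invertible activation. We prove that layerwise online SGD, with whitening and removal of duplicate channels, inverts this network. Each layer needs $N^{1+\epsilon}$ channels and $O(N^{3+\epsilon})$ samples, so the exponents do not depend on the depth. Every hidden vector is recovered with total squared error $O(1/N)$. The analysis also gives a sharp law of feature selection. After $tN$ steps, with $t$ below an explicit threshold, a channel has selected a given feature with probability $N^{-1/(4\lambda t)+o(1)}$, where the strength $\lambda$ decays geometrically with the depth of the feature. Training therefore finds the outermost features first, which is the order needed to undo the generator.
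\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontrastive} learning (CL) is often explained by saying that the encoder learns to undo the process that generated the data. Identifiability theorems support this view: a global optimum of a suitable contrastive loss recovers the latent variables \cite{hm,zimmermann}. These theorems do not say whether stochastic gradient descent (SGD) finds such an encoder, or how many samples it needs.

Work on the training process has mostly treated shallow models, such as one hidden layer on sparse linear mixtures \cite{wenli}. Meng and Wang \cite{mw}, building on \cite{wanglu}, derived the high-dimensional limit for one nonlinear channel trained on an orthogonal mixture of hidden variables. From a phase portrait they argued that higher moments control which feature is selected. They left multi-channel models with stacked layers as the next problem. A separate literature gives algorithms for learning generative networks with special structure: sparse random connections \cite{abgm}, sparse hidden layers with data observed at every resolution \cite{azl}, or smoothed polynomial maps \cite{cllz}. We know of no published guarantee that gradient training of a contrastive loss recovers latent variables hidden behind several dense nonlinear layers.

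We prove such a guarantee by stacking both the data model and the contrastive channel of \cite{mw}. The contributions are the following.

\begin{itemize}
\item Layerwise contrastive SGD recovers all weights and all hidden vectors of a random generator of any fixed depth, from $O(N^{3+\epsilon})$ samples per layer (Theorem~\ref{thm:main}). The exponent $3$ is the familiar cost of online SGD for a single direction with a quartic signal \cite{bgj}.
\item The loss of one channel contains the features of all $L$ layers, with geometrically decreasing strengths (Theorem~\ref{thm:land}). We determine which initializations lead to which feature in this overcomplete landscape (Theorem~\ref{thm:path}).
\item We compute the exponent of the feature selection probability at every depth, with matching upper and lower bounds, throughout the search schedule (Theorem~\ref{thm:sel}).
\end{itemize}

The architecture combines greedy contrastive training \cite{gim} with iterative Gaussianization \cite{gauss}. Two obstacles stand in the way of a proof. First, the hidden coordinates of a deep generator are dependent, so the theory of independent component analysis does not apply. We propagate cumulants through the layers, an idea also used in \cite{hanin,wu}, and bound the remainder in the norms that the dynamics requires. Second, there are $LN$ features in $N$ dimensions. For orthogonal features, strength and initial overlap are known to decide the winner \cite{bgp,rnwl}. Guarantees for overcomplete tensors have used a spectral initialization \cite{agj} or a start above the typical loss level \cite{gema}; see also \cite{wuzhou}. We compare SGD with a truncated McKean--Vlasov process. This process is an odd Lipschitz function of Gaussian variables, so the interaction between features has mean zero and concentrates.

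Section~\ref{sec:model} defines the models. Section~\ref{sec:dyn} describes the landscape and the trajectory of one channel. Section~\ref{sec:ana} draws the consequences for stacking and feature selection, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Models for Theoretical Analysis}\label{sec:model}

\subsection{Deep Data Model}

A sample $x\in\R^N$ is generated by
\begin{equation}\label{eq:data}
h_L=z\sim\mathcal N(0,I_N),\qquad h_{\ell-1}=A_\ell\,\varphi(h_\ell)\quad(\ell=L,\dots,1),\qquad x=h_0 .
\end{equation}
The matrices $A_\ell$ are orthogonal and $\varphi$ acts entrywise. The learner knows $\varphi$ and $L$, and observes only independent copies of $x$. For $L=1$ this is an orthogonal mixture of independent hidden variables.

The \emph{features of depth $\ell$} are the columns of $A_1\cdots A_\ell$. We list all features as $u_1,\dots,u_{LN}$ and write $\ell(j)$ for the depth of $u_j$.

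\subsection{Stacked Nonlinear Model for Contrastive Learning}\label{sec:alg}

A layer with input $\hat x$ forms two views $x^{(a)}=\hat x+\gamma^{(a)}$, $a=1,2$. The noises are centered, jointly Gaussian and independent of the data, with $\E\gamma^{(a)}\gamma^{(b)\T}=\eta_{ab}I$. Any fixed positive semidefinite matrix $(\eta_{ab})$ is allowed.

A channel is a unit vector $w$. It is trained with the quadratic activation and the uncentered loss studied in \cite[Sec.~IV]{mw}, on a fresh batch of size $m$ at each step:
\begin{equation}\label{eq:sgd}
F(w)=-\frac1{4m}\sum_{b=1}^m (w\cdot x_b^{(1)})^2(w\cdot x_b^{(2)})^2,\qquad
w_{k+1}=\frac{w_k-\tau\nabla F(w_k)}{|w_k-\tau\nabla F(w_k)|}.
\end{equation}
The channels of a layer share their batches. Fix $\epsilon\in(0,1)$, put $\tau=1/\log N$, and let $\kappa$ be the kurtosis defined in A.2 below. Starting from $\hat x_0=x$, layer $\ell=1,\dots,L$ is trained in four stages and then frozen.

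\begin{enumerate}
\item \emph{Whitening.} Let $B_\ell$ be the inverse square root of the empirical second moment matrix of $\lceil N^{3+\epsilon}\rceil$ copies of $\hat x_{\ell-1}$. The input of the layer is $\hat x=B_\ell\hat x_{\ell-1}$.
\item \emph{Search.} Draw $\lceil N^{1+\epsilon}\rceil$ independent uniform unit vectors. Run \eqref{eq:sgd} on each for $\lfloor N/((4+\epsilon)\kappa)\rfloor$ steps with $m=\lceil N^{2+\epsilon}\rceil$.
\item \emph{Pruning.} Evaluate $F$ on one more batch and scan the channels in order of increasing loss. Keep a channel if its inner product with each channel already kept is at most $1/2$ in absolute value. Stop when $N$ are kept.
\item \emph{Refinement.} Run \eqref{eq:sgd} on these channels for $\lceil\log^3N\rceil$ more steps with $m=\lceil N^{3+\epsilon/2}\rceil$.
\end{enumerate}
The final channels are the columns of a matrix $W_\ell$, and the layer outputs
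\begin{equation}
\hat x_\ell=\varphi^{-1}\big(W_\ell^\T B_\ell\,\hat x_{\ell-1}\big).
\end{equation}

\section{High-dimensional Training Dynamics}\label{sec:dyn}

\subsection{Assumptions}

A.1 Random weights: $A_1,\dots,A_L$ are independent Haar orthogonal matrices. The depth $L$ is fixed as $N\to\infty$.

A.2 Activation: $\varphi$ is odd and increasing, and both $\varphi$ and $\varphi^{-1}$ are Lipschitz. For $e\sim\mathcal N(0,1)$ we have $\E\varphi(e)^2=1$ and $\kappa:=\E\varphi(e)^4-3>0$.

A normalized leaky soft threshold satisfies A.2, as does a multiple of $s-\frac12\tanh s$. Put $\mu=\E[e\varphi(e)]\in(0,1)$. The \emph{strength} of feature $j$ is
\begin{equation}
\lambda_j=\kappa\,\mu^{4(\ell(j)-1)} .
\end{equation}

\subsection{Order Parameters and Notation}

The order parameters of a channel are the overlaps $q_{j,k}=u_j\cdot w_k$. We write $\cK_j(y)$ for the $j$th cumulant tensor of a random vector $y$. Cumulants and covariances are taken over $z$, with all matrices fixed. The symbol $O_P$ refers to the randomness of the matrices and of training.

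For a tensor $T$, $\|T\|_F$ is the Frobenius norm and $\|T\|$ is its largest value on a tuple of unit vectors. If $T$ has order four, $T[w^i]$ is its contraction with $i$ copies of $w$, and $T[S]$ is the matrix obtained by contracting its first two slots with a matrix $S$. We set
\[
\|T\|_\diamond=\sup_{\|S\|\le1}\|T[S]\|.
\]

\subsection{Loss Landscape of One Channel}

Let $c_0=(1+\eta_{11})(1+\eta_{22})+2(1+\eta_{12})^2$, and define the symmetric tensor $T$ by
\begin{equation}\label{eq:T}
-4\,\E F(w)=T[w^4]+c_0|w|^4 .
\end{equation}
For an exactly white input, $T=\cK_4(\hat x)$. The first theorem computes this cumulant for the data.

\begin{theorem}\label{thm:land}
Under A.1 and A.2, $\|\Cov x-I\|_F=O_P(N^{-1/2})$ and
\begin{equation}\label{eq:land}
\cK_4(x)=\sum_{j=1}^{LN}\lambda_ju_j^{\otimes4}+\cE,\qquad
\|\cE\|_F+\|\cE\|_\diamond+N^{2/5}\|\cE\|=O_P(1).
\end{equation}
Moreover,
\begin{equation}\label{eq:crit}
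\sum_{j:\,\ell(j)=1}\big|(I-u_ju_j^\T)\,\cK_4(x)[u_j^3]\big|^2=O_P(1/N).
\end{equation}
\end{theorem}

Each layer contributes a term of Frobenius norm of order $\sqrt N$. The deep layers are therefore not a small perturbation of the first one.

\subsection{Trajectory of One Channel}

The dynamics uses only the following properties. Call an input $\hat x$ \emph{$K$-regular}, with respect to $L$ orthonormal bases $(u_j)$, if
\begin{itemize}
\item $\hat x$ is an odd $K$-Lipschitz function of $z$, and $\|\Cov\hat x-I\|\le1/N$;
\item $|u_i\cdot u_j|\le K\sqrt{\log N/N}$ for $i\ne j$;
\item $T=\sum_j\lambda_ju_j^{\otimes4}+\cE$ with $\|\cE\|_F+\|\cE\|_\diamond+N^{2/5}\|\cE\|\le K$.
\end{itemize}
Appendix~\ref{app:C} shows that the input of every layer is regular with $K=O_P(1)$.

\begin{theorem}\label{thm:path}
Fix $K,t,r,D,\theta>0$ and $\alpha\in(0,1)$. Run \eqref{eq:sgd} on a $K$-regular input with $\tau=1/\log N$ and $m=\lceil N^{2+\epsilon}\rceil$, from $w_0=g/|g|$ with $g\sim\mathcal N(0,I)$. Put
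\begin{equation}\label{eq:nu}
\nu_j=\frac{2\lambda_jt\,(u_j\cdot g)^2}{\log N},\qquad J=\{j:\nu_j>1-\alpha\}.
\end{equation}
For large $N$, outside an event of probability at most $N^{-D}$, the following hold at step $k=\lfloor tN\rfloor$.

(a) If $|J|\le r$, then $|q_{j,k}|\le\theta$ for every $j\notin J$.

(b) If $J=\{i\}$ and $\nu_i\ge1+\alpha$, then $|q_{i,k}|\ge1-\theta$.
\end{theorem}

Whitening removes the excess variance that drives the linear instability found in \cite{mw}. Escape is instead triggered by initial overlaps of order $\sqrt{\log N/N}$, which vanish in the ODE limit.

\section{Analysis of the Training Dynamics}\label{sec:ana}

\subsection{Stacked training recovers every hidden layer}

This is the main result.

\begin{theorem}\label{thm:main}
Assume A.1 and A.2. The procedure of Section~\ref{sec:alg} uses $O(LN^{3+\epsilon})$ samples. With probability tending to one it keeps $N$ channels in every layer. There are signed permutation matrices $\Pi_1,\dots,\Pi_L$, with $\Pi_0=I$, such that for every $\ell\le L$
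\begin{equation}\label{eq:main}
\|W_\ell-\Pi_{\ell-1}A_\ell\Pi_\ell^\T\|_F^2=O_P(1/N),\qquad
\E_z|\hat x_\ell-\Pi_\ell h_\ell|^2=O_P(1/N).
\end{equation}
\end{theorem}

In particular, the last layer outputs the latent vector $z$ up to the order and signs of its coordinates. This ambiguity is a symmetry of \eqref{eq:data}. The errors in \eqref{eq:main} are summed over all entries, whereas $\E|z|^2=N$.

\subsection{Selection probability falls rapidly with depth}

\begin{theorem}\label{thm:sel}
Fix $K$, $q\in(0,1)$ and $0<t<1/(4\kappa)$. In the setting of Theorem~\ref{thm:path}, uniformly in $j$,
\begin{equation}\label{eq:sel}
\Pp\big(|q_{j,\lfloor tN\rfloor}|\ge q\big)=N^{-1/(4\lambda_jt)+o(1)} .
\end{equation}
\end{theorem}

For whitened data, this gives a quantitative form of the prediction in \cite{mw} that higher moments govern feature selection. It also separates one layer from a stack. With the search schedule above, a single layer needs more than $N^{\mu^{-4(\ell-1)}-1}$ channels to have a constant chance of finding even one feature of depth $\ell$. This exponent grows exponentially in $\ell$. The stack reaches all depths with $N^{1+\epsilon}$ channels per layer, because each trained layer turns the next depth into the outermost one.

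\subsection{Augmentation noise does not change the exponents}

To leading order, the matrix $(\eta_{ab})$ enters only through $c_0$ and the diffusion coefficient $\Lambda$ in \eqref{eq:Lambda}. Up to normalization, $\Lambda$ is the coefficient derived in \cite{mw}. Theorems~\ref{thm:main} and~\ref{thm:sel} hold for independent noises, for negatively correlated noises, and with no noise. In this model the signal comes from the fourth cumulant of the data.

\section{Conclusion}\label{sec:con}

A stack of contrastive layers trained by online SGD inverts a dense random generator of any fixed depth. The loss contains the features of all layers, and the dynamics selects them from the outside in. The error is small enough that each layer hands the next one a problem of the same form.

The result has limits. The activation is known and odd, the weights are orthogonal, and the constants depend on $L$. Layers are trained one after another, and pruning takes the place of a decorrelation penalty. The law \eqref{eq:sel} is proved only for $t<1/(4\kappa)$. Joint training of all layers, and selection at later times, are not settled here.

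\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{S-\arabic{equation}}

\bigskip
Appendix~\ref{app:A} proves Theorem~\ref{thm:land}, Appendix~\ref{app:B} proves Theorem~\ref{thm:path}, and Appendix~\ref{app:C} proves Theorems~\ref{thm:sel} and~\ref{thm:main}. Constants $c,C$ may depend on the fixed parameters but not on $N$, which is large. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. We use three known inequalities, with $p\ge2$.

\emph{Maurey--Pisier} \cite{pisier}. For a locally Lipschitz function $f$ of a standard Gaussian vector, with $C$ absolute,
\begin{equation}\label{eq:MP}
\|f-\E f\|_p\le C\sqrt p\,\big\||\nabla f|\big\|_p .
\end{equation}

\emph{Burkholder--Rosenthal} \cite{pinelis}. For martingale differences $\Delta_k$ in a Hilbert space, with $\E_k$ the expectation given the past,
\begin{equation}\label{eq:BR}
\Big\|\max_n\Big|\sum_{k<n}\Delta_k\Big|\Big\|_p\le C_p\Big\|\Big(\sum_k\E_k|\Delta_k|^2\Big)^{1/2}\Big\|_p+C_p\Big\|\max_k|\Delta_k|\Big\|_p .
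\end{equation}

\emph{Zhai} \cite{zhai}. Take $m$ i.i.d.\ centered vectors in $\R^N$ of norm at most $\beta$. Their sum divided by $\sqrt m$ is within $2$-Wasserstein distance $5\sqrt N\beta(1+\log m)/\sqrt m$ of the centered Gaussian with the same covariance.

\section{Proof of Theorem \ref{thm:land}}\label{app:A}

\subsection{Cumulants of a Lipschitz image of a Gaussian}

The Appell tensors $\cP_j$ of a random vector $y$ are defined by $e^{s\cdot y}/\E e^{s\cdot y}=\sum_j\langle\cP_j(y),s^{\otimes j}\rangle/j!$.

\begin{lemma}\label{lem:flat}
Let $y$ be a $K$-Lipschitz function of a standard Gaussian vector. The following hold with $C=C(K,j)$.

(i) $\E\langle B,\cP_j(y)\rangle^2\le C\|B\|_F^2$ for every tensor $B$ of order $j$.

(ii) For a scalar random variable $e$, the joint cumulant tensor of $e$ and $j\ge1$ copies of $y$ has Frobenius norm at most $C\|e\|_2$.

(iii) For any split of its slots into two nonempty groups, $\cK_j(y)$ has operator norm at most $C$ as a matrix.
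\end{lemma}

\begin{IEEEproof}
We may take $B$ symmetric. For $j\ge1$, $\langle B,\cP_j\rangle$ has mean zero, and its gradient in $y$ is $j$ times the contraction of $B$ with $\cP_{j-1}$. The Gaussian Poincar\'e inequality gives (i) by induction. The tensor in (ii) equals $\E[e\,\cP_j]$, so (ii) follows by Cauchy--Schwarz.

Let $\psi(s)=\log\E e^{s\cdot y}$. The generating function of $\E[\cP_a\otimes\cP_b]$ is $\exp(\psi(s+s')-\psi(s)-\psi(s'))$. Hence $\E[\cP_a\otimes\cP_b]$ is a sum of tensor products of cumulants, over the partitions in which every block meets both groups. Its operator norm is bounded by (i). One term is $\cK_{a+b}$, and the others are bounded by induction on $a+b$.
\end{IEEEproof}

Two consequences follow. If $y,y'$ are $K$-Lipschitz functions of the same Gaussian vector, change one slot at a time and apply (ii) to the pair $(y,y')$ with $e=y_a-y'_a$. This gives
\begin{equation}\label{eq:pert}
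\|\cK_j(y)-\cK_j(y')\|_F^2\le C\,\E|y-y'|^2 .
\end{equation}
Next, let $\tr^i$ denote the contraction of $i$ pairs of slots. Since $\|I\|_F=\sqrt N$, part (iii) gives, for $y\in\R^N$ and $j\ge4$,
\begin{equation}\label{eq:trace}
\|\tr^i\cK_j(y)\|_F\le CN^{\max(i,1)/2}.
\end{equation}

\subsection{Cumulants in a random frame}

In this subsection and the next, $y\in\R^N$ is a fixed odd $K$-Lipschitz function of $z$ with $\|\Cov y-I\|_F\le KN^{-1/2}$. The matrix $A$ is Haar and $h=Ay$. All odd cumulants vanish.

Put $D_2=\Cov y-I$ and $D_j=\cK_j(y)$ for even $j\ge4$. For a tuple $\mathbf a$ of $j$ indices, let $D_{\mathbf a}$ be the value of $D_j$ on the corresponding rows of $A$. This is a joint cumulant of coordinates of $h$, minus its standard Gaussian value.

\begin{lemma}\label{lem:frame}
Suppose that $\mathbf a$ has even length $j$ and at most four distinct indices, of which $o$ occur an odd number of times. For every fixed $p$, $D_{\mathbf a}=O(N^{-e})$ in $L^p(A)$, where
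\[
e=1\ \ (j\le4,\ o=0),\qquad e=\tfrac32\ \ (j\le4,\ o>0),\qquad e=\tfrac{j+o}4\ \ (j\ge6).
\]
\end{lemma}

\begin{IEEEproof}
First replace the four rows by $g_a/\sqrt N$, with $g_a$ independent standard Gaussian vectors. By Wick's formula, $D_j(g_{a_1},\dots,g_{a_j})$ is a sum of boundedly many Wiener chaoses with kernels $\tr^iD_j$, where $i\le(j-o)/2$. By hypercontractivity its $L^p$ norm is at most $C\max_i\|\tr^iD_j\|_F$. Use \eqref{eq:trace} for $j\ge4$. For $j=2$, use $\|D_2\|_F\le KN^{-1/2}$ and $|\tr D_2|\le K$. Dividing by $N^{j/2}$ gives the stated exponents.

The true rows have the law of $N^{-1/2}\sum_bM_{ab}g_b$, where $M$ is the inverse square root of the matrix $(g_a\cdot g_b/N)$. In every $L^p$, $M=I+O(N^{-1/2})$. Expand by multilinearity. Each changed index brings a factor $N^{-1/2}$ and lowers $e$ by at most $1/2$. H\"older's inequality completes the proof.
\end{IEEEproof}

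\begin{lemma}\label{lem:edge}
There is an absolute constant $n_0$ with the following property. Let $f:\R^4\to\R$ have polynomial growth and be orthogonal, under the standard Gaussian law, to all polynomials of degree at most $n_0$. Then $\E_zf$, evaluated on four distinct coordinates of $h$, is $O(N^{-5})$ in $L^2(A)$.
\end{lemma}

\begin{IEEEproof}
Let $y'$ be an independent copy of $y$, and let $Z\in\R^{4\times2}$ hold the four coordinates of $Ay$ and of $Ay'$. The squared $L^2$ norm is $\E f(Z_{\cdot1})f(Z_{\cdot2})$.

Put $s=N^{-1/2}$ and write the Gram matrix of $(y,y')$ as $NQ$, with $Q=I+s\Xi$. By \eqref{eq:MP} and the covariance assumption, $\Xi$ has bounded moments of every order, and hence so does $Z$. The density of a corner of a Haar matrix \cite[Ch.~7]{eaton} shows that, given $Q\succ0$, the matrix $Z$ has density
\[
c_N(\det Q)^{-2}\det\big(I-s^2Q^{-1}Z^\T Z\big)^{(s^{-2}-7)/2}
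\]
on $\{Z^\T Z\prec NQ\}$, with $c_N$ bounded.

Let $\varrho=1+\|Z\|_F+\|\Xi\|_F$. After division by $c_Ne^{-\|Z\|_F^2/2}$, this expression is analytic in $s$ and bounded by an absolute constant on the complex disc $|s|\le c\varrho^{-4}$. Its Taylor coefficients are polynomials in $(Z,\Xi)$. For $\varrho\le N^{1/10}$ it therefore equals a polynomial in $Z$ of degree at most an absolute $n_0$, plus $O(s^{20}\varrho^{80})$. The polynomial part integrates to zero against $f\otimes f$ and the Gaussian weight. The remainder contributes $O(N^{-10})$. By the moment bounds, the region $\varrho>N^{1/10}$ also contributes $O(N^{-10})$, both for the true law and for the polynomial part.
\end{IEEEproof}

\subsection{Passing through one activation}

Let $c=\varphi(h)$ and $H=\cK_4(h)$. A moment of $c$ of order at most four has the form $\E_z\prod_a\varphi(h_a)^{m_a}$, with at most four coordinates $a$. Replace each $\varphi^{m_a}$ by its Hermite expansion up to degree $n_0$. By Lemma~\ref{lem:edge}, the moment changes by $O(N^{-5})$ in $L^2(A)$. For a polynomial $f$, comparison of moment generating functions gives the finite expansion
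\[
\E_zf(h)=\E\Big[\Big(\exp\Big(\sum_{\mathbf a}\frac{D_{\mathbf a}\partial_{\mathbf a}}{|\mathbf a|!}\Big)f\Big)(g)\Big],\qquad g\sim\mathcal N(0,I).
\]
All these moments are bounded uniformly in $A$. So each entry of $\Cov c$ and of $\cK_4(c)$ is a fixed polynomial in the $D_{\mathbf a}$, up to $O(N^{-5})$ in $L^2(A)$.

The constant term is the value for independent Gaussian coordinates. Since $\varphi$ is odd, each index has the same parity in every monomial as in the entry. For distinct $a,b,d,e$, Lemma~\ref{lem:frame} now gives, in $L^2(A)$,
\begin{equation}\label{eq:entries}
\begin{aligned}
\cK_4(c)_{abde}&=\mu^4H_{abde}+O(N^{-5/2}), &\quad \cK_4(c)_{aaab}&=O(N^{-3/2}),\\
\cK_4(c)_{aabd}&=c_1H_{aabd}+O(N^{-2}), & \cK_4(c)_{aaaa}&=\kappa+O(N^{-1}),\\
\cK_4(c)_{aabb}&=c_2H_{aabb}+O(N^{-3/2}), & (\Cov c)_{ab}&=O(N^{-3/2}),\quad (\Cov c)_{aa}=1+O(N^{-1}),
\end{aligned}
\end{equation}
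where the constants $c_1,c_2$ depend only on $\varphi$.

We check the left column. A product of two or more factors $D_{\mathbf a}$ is $O(N^{-2})$, and it is $O(N^{-5/2})$ if some index is odd. A single factor of length at least six is also within the stated error. This leaves single factors of length at most four. For $abde$, parity allows only $D_{abde}$, whose coefficient is $\mu^4$. For $aabd$, the linear terms that do not involve $a$ cancel between $\E c_a^2c_bc_d$ and $\E c_a^2\,\E c_bc_d$. For $aabb$, the linear terms that involve only one index cancel between $\E c_a^2c_b^2$ and $\E c_a^2\,\E c_b^2$. The right column follows directly from parity.

Let $H^{st}$ keep the entries of $H$ whose indices in slots $s$ and $t$ agree, and set the rest to zero. Let $H^{st,s't'}$ impose this on two complementary pairs of slots. The entries of $H$ of types $aaab$ and $aaaa$ have total squared size $O_P(1/N)$. Summing the squared errors in \eqref{eq:entries} therefore yields
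\begin{equation}\label{eq:step}
\cK_4(c)=\kappa\sum_ae_a^{\otimes4}+\mu^4H+\cE_1+\cE_0,\qquad\|\cE_0\|_F=O_P(N^{-1/2}).
\end{equation}
Here $e_a$ are the coordinate vectors, and $\cE_1$ is a fixed linear combination of the nine tensors $H^{st}$ and $H^{st,s't'}$. Note that $\|\cE_0\|\le\|\cE_0\|_F$ and $\|\cE_0\|_\diamond\le\sqrt N\|\cE_0\|_F$.

Let $B$ be one of the nine tensors. By Lemma~\ref{lem:frame}, $\|H[e_a^2]\|_F=O(N^{-1/2})$ in every $L^p$. Hence
\[
\|B\|_F^2\le\sum_a\|H[e_a^2]\|_F^2=O_P(1),\qquad\|B\|\le\max_a\|H[e_a^2]\|_F=O_P(N^{-2/5}).
\]
If $B$ is $H^{12}$, $H^{34}$ or $H^{12,34}$, then $\|B\|_\diamond\le\|H\|_\diamond$, because taking the diagonal of a matrix does not increase its norm. Otherwise $B$ ties one of the first two slots to one of the last two, say slots 1 and 3. For unit vectors $v,v'$ and $\|S\|\le1$,
\[
|v^\T B[S]v'|\le\|B\|_F\Big(\sum_{a,b,d}S_{ab}^2\,v_a^2\,v_d'^2\Big)^{1/2}\le\|B\|_F .
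\]

\subsection{Induction on the depth}

For $L=1$ the coordinates of $\varphi(z)$ are independent, and all errors vanish. For $L>1$, the hidden vector $h_1=A_2\varphi(h_2)$ is the output of a model of depth $L-1$. Condition on the matrices deeper than $A_2$. By induction, $y=\varphi(h_2)$ meets the hypothesis above with $K=O_P(1)$. The tensor $H=\cK_4(h_1)$ has the form \eqref{eq:land}, and so $\|H\|_\diamond\le L\kappa+O_P(1)$.

Apply \eqref{eq:step} with $A=A_2$ and rotate by $A_1$, which preserves all three norms. This gives \eqref{eq:land}. The covariance bound and \eqref{eq:crit} follow by summing squares in the right column of \eqref{eq:entries}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:path}}\label{app:B}

Put $R=\sqrt{\log N}$, $\omega=KR/\sqrt N$ and $\tau'=\tau/(1+c_0\tau)$. All steps satisfy $k\le tN$, and we may assume $r\ge1$. Call an event \emph{overwhelming} if it fails with probability $O(N^{-D-1})$. We often use $|\sum_ja_ju_j|^2\le L\sum_ja_j^2$ and $\sum_j(u_j\cdot v)^2=L|v|^2$.

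By \eqref{eq:T}, $-\nabla F(w_k)=T[w_k^3]+c_0w_k+\xi_k$, where $\xi_k$ is centered given the past. Hence $w_k=X_k/|X_k|$, where
\begin{equation}\label{eq:X}
X_0=g,\qquad X_{k+1}=X_k+\delta_kT[X_k^3]+\tau'|X_k|\xi_k,\qquad\delta_k=\tau'/|X_k|^2 .
\end{equation}

\subsection{Gaussian approximation of the gradient noise}

For a unit vector $w$, let $y_a=w\cdot x^{(a)}$. One sample contributes $G=f_1x^{(1)}+f_2x^{(2)}$ to the average $-\nabla F$, where $f_1=y_1y_2^2/2$ and $f_2=y_1^2y_2/2$. Since $\||G|\|_p\le C_p\sqrt N$, inequality \eqref{eq:BR} gives, conditionally on the past and for any batch size,
\begin{equation}\label{eq:xi}
\big\||\xi_k|\big\|_p\le C_p\sqrt{N/m}.
\end{equation}
Apply Lemma~\ref{lem:flat}(ii) to the pair of views with $e=f_af_b$, and use $|\E G|\le C$. The result is
\begin{equation}\label{eq:Lambda}
\|\Cov G-\Lambda(w)I\|_F\le C,\qquad\Lambda(w)=\sum_{a,b}(1+\eta_{ab})\,\E f_af_b .
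\end{equation}

The function $\sqrt\Lambda$ is an $L^2$ seminorm of $(f_1,f_2)$, so it is bounded and Lipschitz on the sphere. It is also bounded below. Indeed, with $y=w\cdot\hat x$,
\[
\Lambda\ge\E(f_1+f_2)^2\ge\E\big(\E[f_1+f_2\mid y]\big)^2=\E(y^3+c'y)^2
\]
for a constant $c'$. The centered laws on $\R$ with variance in $[1/2,2]$ and Poincar\'e constant at most $K^2$ form a compact set on which moments are continuous. None of them has finite support, so $\Lambda\ge c$.

It follows that $\|(\Cov G)^{1/2}-\sqrt\Lambda I\|_F\le C$. Truncating $G$ at norm $N^{1/2+\epsilon/4}$ changes it in $L^2$ by less than any power of $1/N$, and Zhai's bound is then $o(1)$. Thus, on an enlarged probability space, there are standard Gaussian vectors $b_k$, each independent of the past, with
\begin{equation}\label{eq:couple}
\E_k\big|\sqrt m\,\xi_k-\sqrt{\Lambda(w_k)}\,b_k\big|^2\le C .
\end{equation}
Define $s(X)=|X|\sqrt{\Lambda(X/|X|)}$. This function is $C$-Lipschitz on $\R^N$.

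\subsection{A truncated McKean--Vlasov process}

Let $B=(\alpha t\min_j\lambda_j)^{-1/2}$, and let $\rho(v)$ be the cube of the point of $[-BR,BR]$ nearest to $v$. Define $V_0=g$, $v_{j,k}=u_j\cdot V_k$ and
\begin{equation}\label{eq:V}
V_{k+1}=V_k+\tilde\delta_k\Big(\sum_j\lambda_j\rho(v_{j,k})u_j+3\,\cE[S_k]V_k\Big)+\frac{\tau's_k}{\sqrt m}\,b_k .
\end{equation}
The coefficients are deterministic:
\[
S_k=\E V_kV_k^\T,\qquad s_k=\E s(V_k),\qquad n_k=\E|V_k|,\qquad\tilde\delta_k=\tau'/n_k^2 .
\]

The vector $V_k$ is an odd function of $(g,b_0,\dots,b_{k-1})$. We claim that its Lipschitz constant $L_k$ is bounded, and that $n_k=(1+o(1))\sqrt N$. Suppose that $L_l^2\le R$ and $n_l/\sqrt N\in[1/2,2]$ for $l\le k$. Then $\|\cE[S_l]\|\le KL_l^2$, so the drift is $CR^2$-Lipschitz. Also $\tilde\delta_l\le C/(NR^2)$ and $s_l\le C\sqrt N$. Therefore
\[
L_{l+1}^2\le(1+C/N)L_l^2+CN^{-1-\epsilon},
\]
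which gives $L_l\le C$ for $l\le k+1$. The variables $v_{j,l}$ are centered, so their sixth moments are bounded, and the drift has mean norm $O(\sqrt N)$. Hence $\E|V_{k+1}-g|=O(\sqrt N/R^2)$, which closes the induction. In particular,
\begin{equation}\label{eq:dt}
\tilde\delta_k=\frac{1+o(1)}{NR^2},\qquad\|\cE[S_k]\|\le C .
\end{equation}

The effect of all other terms of the drift on feature $j$ is
\[
I_{j,k}=\sum_{i\ne j}\lambda_i(u_i\cdot u_j)\rho(v_{i,k})+3\,u_j\cdot\cE[S_k]V_k .
\]

\begin{lemma}\label{lem:good}
With overwhelming probability, for all $j$ and $k$,
\begin{gather}
\big||V_k|-n_k\big|+|s(V_k)-s_k|+|v_{j,k}|\le CR,\qquad\textstyle\sum_iv_{i,k}^4\le CN,\qquad|I_{j,k}|\le CR^2,\label{eq:g1}\\
\|\cE[V_k^1]\|\le C,\qquad\|\cE[V_k^2]\|\le CR,\qquad\big|\cE[V_k^3]-3\,\cE[S_k]V_k\big|\le CR^2 .\label{eq:g2}
\end{gather}
\end{lemma}

\begin{IEEEproof}
It suffices to prove each bound in $L^p$ with $p=R^2$. Markov's inequality and a union bound then apply after enlarging $C$. We drop the index $k$.

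The first bound follows from \eqref{eq:MP}. The function $(\sum_iv_i^4)^{1/4}$ is $C$-Lipschitz with mean $O(N^{1/4})$, so its $L^{4p}$ norm is $O(N^{1/4})$. The variable $I_j$ is odd, hence centered. Its gradient has norm at most $C\omega(\sum_iv_i^4)^{1/2}+C$, which is $O(R)$ in $L^p$. So \eqref{eq:MP} gives $\|I_j\|_p\le CR^2$.

Since $V$ is symmetric, the contractions of $\cE$ with its first three Appell tensors are $\cE[V^1]$, $\cE[V^2]-\cE[S]$ and $\cE[V^3]-3\cE[S]V$. By Lemma~\ref{lem:flat}(i) and \eqref{eq:dt}, the three quantities in \eqref{eq:g2} have bounded means. Their gradients in $V$ are bounded by $\|\cE\|$, $2\|\cE[V^1]\|$ and $3\|\cE[V^2]\|+C$, respectively. Apply \eqref{eq:MP} to them in this order.
\end{IEEEproof}

The Gaussian noise in \eqref{eq:V} contributes total variance $O(N^{-\epsilon})$ to each $v_{j,k}$. Together with \eqref{eq:dt} and \eqref{eq:g1}, this shows that with overwhelming probability
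\begin{equation}\label{eq:scalar}
v_{j,k}=\tilde a_{j,k}+O(1),\qquad\tilde a_{j,k}:=u_j\cdot g+\lambda_j\sum_{l<k}\tilde\delta_l\,\rho(v_{j,l}).
\end{equation}
Thus $|v_{j,k}|$ is at most the solution of $\dot y=\lambda_jy^3$, started at $y_0=|u_j\cdot g|+C$, at time $(1+o(1))t/R^2$. For $j\notin J$ this solution satisfies $y^2\le2y_0^2/\alpha\le B^2R^2$. Hence
\begin{equation}\label{eq:inactive}
\rho(v_{j,k})=v_{j,k}^3\qquad\text{for all }j\notin J\text{ and all }k.
\end{equation}

\subsection{Comparison with SGD}

For $j\in J$ put $a_{j,k}=u_j\cdot g+\lambda_j\sum_{l<k}\delta_l(u_j\cdot X_l)^3$. Let $Y_k=\max_{j\in J}|a_{j,k}|$, or $Y_k=R$ if $J$ is empty. In both cases $Y_0\ge cR$. Define $d_k$ by
\begin{equation}\label{eq:dec}
X_k=V_k+\sum_{j\in J}(a_{j,k}-\tilde a_{j,k})u_j+d_k .
\end{equation}

We first control the difference $\Delta_k=\tau'|X_k|\xi_k-\tau's_kb_k/\sqrt m$ between the two noises. Put $Z_k=|X_k|/\sqrt N+|s(X_k)-s_k|$. By \eqref{eq:couple} and \eqref{eq:xi}, the martingale differences $\mathbf 1\{Z_k\le RY_k\}\Delta_k/(RY_k)$ have conditional second moment $O(N^{-1-\epsilon})$ and $L^p$ norm $O(N^{-\epsilon/2})$. Apply \eqref{eq:BR} with a large fixed $p$. With overwhelming probability, all their partial sums have norm at most $N^{-\epsilon/4}$.

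The rest of the argument is deterministic. We work on the overwhelming events above and assume $|J|\le r$. We claim that for every sufficiently small fixed $\vartheta>0$,
\begin{equation}\label{eq:boot}
|d_k|\le\vartheta Y_k\qquad\text{for all }k .
\end{equation}
The constants below do not depend on $\vartheta$. We have $d_0=0$. Suppose that \eqref{eq:boot} holds up to step $k$.

\emph{Growth of $Y$.} For $j\in J$, \eqref{eq:scalar} and \eqref{eq:dec} give $|u_j\cdot X_k-a_{j,k}|\le2\vartheta Y_k$. If $j$ attains the maximum in $Y_k$, then $u_j\cdot X_k$ has the sign of $a_{j,k}$, and
\begin{equation}\label{eq:grow}
Y_{k+1}\ge Y_k+(1-2\vartheta)^3\lambda_j\delta_kY_k^3 .
\end{equation}
So $Y$ is nondecreasing. In \eqref{eq:dec} we have $|V_k|=(1+o(1))\sqrt N$ and $|u_j\cdot V_k|\le CR$, and the $u_j$ with $j\in J$ are nearly orthonormal. Hence
\begin{equation}\label{eq:size}
|X_k-V_k|\le CY_k,\qquad c(\sqrt N+Y_k)\le|X_k|\le C(\sqrt N+Y_k).
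\end{equation}
It follows that $\delta_k\le C/(NR^2)$ and $Z_k\le CY_k$. Whether or not $J$ is empty, we obtain
\begin{equation}\label{eq:sums}
\sum_{l\le k}\delta_lY_l^3\le CY_{k+1},\qquad\Big|\sum_{l\le k}\Delta_l\Big|\le2RN^{-\epsilon/4}Y_{k+1}.
\end{equation}
The second bound uses summation by parts and the monotonicity of $Y$.

\emph{Increment of $d$.} Let $\Gamma_k=\sum_{j\notin J}\lambda_jv_{j,k}^3u_j+3\cE[S_k]V_k$. By \eqref{eq:X}, \eqref{eq:V} and \eqref{eq:inactive},
\[
d_{k+1}-d_k=\delta_k\sum_{j\notin J}\lambda_j\big[(u_j\cdot X_k)^3-v_{j,k}^3\big]u_j
+\delta_k\big(\cE[X_k^3]-3\cE[S_k]V_k\big)+(\delta_k-\tilde\delta_k)\Gamma_k+\Delta_k .
\]
We bound the first three terms, using $Y_k\ge cR$.

For $j\notin J$ we have $u_j\cdot X_k-v_{j,k}=u_j\cdot d_k+O(\omega Y_k)$. Use $|(v+e)^3-v^3|\le C(v^2|e|+|e|^3)$ and \eqref{eq:g1}. The first term has norm at most
\[
C\delta_k\big(R^2|d_k|+|d_k|^3+\sqrt N\omega Y_k+\sqrt N\omega^3Y_k^3\big)
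\le\delta_k\big(CR^2|d_k|+(C\vartheta^3+o(1))Y_k^3\big).
\]
Expand the second term around $V_k$ and use \eqref{eq:g2}. Its norm is at most
\[
C\delta_k\big(R^2+RY_k+Y_k^2+N^{-2/5}Y_k^3\big)=o(\delta_kY_k^3).
\]
For the third term, \eqref{eq:g1} and \eqref{eq:size} give $|\Gamma_k|\le CR\sqrt N$ and
\[
|\delta_k-\tilde\delta_k|=\delta_k\big|1-|X_k|^2/n_k^2\big|\le C\delta_k\big(Y_k/\sqrt N+Y_k^2/N\big).
\]
So this term is also $o(\delta_kY_k^3)$.

Summing over the steps and using \eqref{eq:sums}, we obtain, for every $n\le k+1$,
\[
|d_n|\le\frac CN\sum_{l<n}|d_l|+(C\vartheta^3+o(1))Y_n .
\]
Gronwall's inequality gives $|d_{k+1}|\le(C'\vartheta^3+o(1))Y_{k+1}\le\vartheta Y_{k+1}$. This proves \eqref{eq:boot}.

\subsection{Completion of the proof}

For $j\notin J$, \eqref{eq:dec}, \eqref{eq:boot} and \eqref{eq:size} give $|q_{j,k}|\le C\vartheta+o(1)$. Taking $\vartheta$ small proves (a).

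Now let $J=\{i\}$ and $\nu_i\ge1+\alpha$, so that $Y_0^{-2}\le2\lambda_it/((1+\alpha)R^2)$. While $Y_k\le\sqrt N/R$, we have $\delta_k=(1+o(1))/(NR^2)$ and $\delta_kY_k^2=o(1)$. By \eqref{eq:grow}, each such step lowers $Y_k^{-2}$ by at least $(2-o(1))(1-2\vartheta)^3\lambda_i/(NR^2)$. For small $\vartheta$, $Y_k$ therefore exceeds $\sqrt N/R$ within $(1-\alpha/4)tN$ steps.

From then on, \eqref{eq:grow} and \eqref{eq:size} give $Y_{k+1}\ge(1+cR^{-4})Y_k$. Hence $Y_k\ge N$ at $k=\lfloor tN\rfloor$. By \eqref{eq:dec}, $|X_k-a_{i,k}u_i|\le2\vartheta|a_{i,k}|$, which proves (b). \hfill$\blacksquare$

\section{Proofs for Section \ref{sec:ana}}\label{app:C}

\subsection{Selection probability falls rapidly with depth}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sel}]
Take $\alpha$ so small that $1-\alpha>4\kappa t$. The Gaussian tail bound gives $\Pp(j\in J)\le2N^{-(1-\alpha)/(4\lambda_jt)}$.

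Any $r$ of the variables $u_j\cdot g$ have covariance $I+o(1)$. They all belong to $J$ with probability at most $N^{-r(1-\alpha)/(4\kappa t)+o(1)}$. A union bound gives $\Pp(|J|>r)\le N^{-D}$ for large fixed $r$. Part (a) of Theorem~\ref{thm:path}, with $\theta<q$, now bounds the probability in \eqref{eq:sel} by $\Pp(j\in J)+2N^{-D}$.

For the lower bound, require $u_j\cdot g$ to lie in the interval of length one that starts where $\nu_j=1+\alpha$. Given its value, the other variables $u_i\cdot g$ have mean $o(1)$ and variance at most one. With probability $1-o(1)$, none of them belongs to $J$. Thus
\begin{equation}\label{eq:init}
\Pp\big(J=\{j\},\ \nu_j\ge1+\alpha\big)\ge N^{-(1+\alpha)/(4\lambda_jt)-o(1)} .
\end{equation}
Apply part (b) with $\theta<1-q$. Take $D$ larger than all these exponents, and let $\alpha\to0$.
\end{IEEEproof}

\subsection{Stacked training recovers every hidden layer}

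For a feature of depth one, put $\zeta_j=(I-u_ju_j^\T)T[u_j^3]$.

\begin{lemma}\label{lem:local}
The following hold for a $K$-regular input.

(i) Let $\ell(j)=1$, and let $\chi_k$ be the tangent of the angle between $w_k$ and the line $\R u_j$. Then $|\zeta_j|=o(1)$, and there is a constant $\theta_0>0$ such that $\chi_k,|\xi_k|\le\theta_0$ implies
\[
\chi_{k+1}\le(1-\kappa\tau/2)\chi_k+2\tau(|\zeta_j|+|\xi_k|).
\]

(ii) A unit vector $w$ with $T[w^4]\ge\kappa-o(1)$ is within $o(1)$ of $\pm u_j$ for some $j$ of depth one.
\end{lemma}

\begin{IEEEproof}
(i) The tensor $T'=T-\kappa u_j^{\otimes4}$ satisfies $\|T'\|\le C$ and $\|T'[u_j^1]\|\le C\omega+\|\cE\|=o(1)$. Write $w_k=qu_j+e$ with $e\perp u_j$, and assume $q>0$ by symmetry. Then
\[
T[w_k^3]=\kappa q^3u_j+q^3T'[u_j^3]+o(|e|)+O(|e|^3).
\]
The next iterate is proportional to $w_k+\tau'(T[w_k^3]+\xi_k)$. For small $\theta_0$, its component along $u_j$ is at least $q(1+0.9\kappa\tau)$. Its orthogonal component has norm at most $(1+0.1\kappa\tau)|e|+\tau(|\zeta_j|+|\xi_k|)$. Take the ratio.

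(ii) Features with $|u_i\cdot w|\le N^{-1/8}$ contribute at most $L\kappa N^{-1/4}$ to $T[w^4]$. There are at most $LN^{1/4}$ other features, so their Gram matrix has norm $1+o(1)$. Hence $T[w^4]\le\max_i\lambda_i(u_i\cdot w)^2+o(1)$. The claim follows because $\mu<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We prove \eqref{eq:main} by induction on $\ell$, together with the statement that $\hat x_\ell$ is an odd $O_P(1)$-Lipschitz function of $z$. The statements about $\hat x_0=x$ are immediate.

The vector $y=\Pi_{\ell-1}h_{\ell-1}$ is a rotation of the output of a model of depth $L-\ell+1$. Its features of depth one are the columns of $\Pi_{\ell-1}A_\ell$. The bounds of Theorem~\ref{thm:land} are invariant under rotation, so they hold for $y$. Inner products between features of different depths are entries of Haar matrices, and so are $O(\sqrt{\log N/N})$ with probability tending to one.

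Condition on the generator and on the earlier layers. Outside an event of arbitrarily small fixed probability, all these bounds and the induction hypothesis hold with fixed constants. Each step below then succeeds with probability tending to one.

\emph{Whitening.} By \eqref{eq:pert}, $\|\Cov\hat x_{\ell-1}-I\|_F\le CN^{-1/2}$. The empirical covariance of $n\ge N$ sub-Gaussian samples has mean operator norm error $O(\sqrt{N/n})$ \cite[Sec.~4.7]{vershynin}, which here is $o(1/N)$. Thus $\|B_\ell-I\|_F\le CN^{-1/2}$, and the whitened input satisfies
\begin{equation}\label{eq:white}
\E_z|\hat x-y|^2\le C/N,\qquad\|M\|\le1/N,\quad\text{where }M=\Cov\hat x-I .
\end{equation}
Averaging over the augmentation noise gives
\[
T[w^4]=\cK_4(\hat x)[w^4]+(6+\eta_{11}+\eta_{22}+4\eta_{12})|w|^2\,w^\T Mw+3(w^\T Mw)^2 .
\]
The last two terms are symmetrizations of $I\otimes M$ and $M\otimes M$. They are $O(1)$ in $\|\cdot\|_F$ and $\|\cdot\|_\diamond$, and $O(1/N)$ in $\|\cdot\|$. By \eqref{eq:pert}, $\cK_4(\hat x)-\cK_4(y)$ has Frobenius norm $O(N^{-1/2})$, and hence $\diamond$-norm $O(1)$. So $\hat x$ is $C$-regular with respect to the features of $y$. The tensors $u_j^{\otimes3}$ of depth one are orthonormal, so \eqref{eq:crit} also gives
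\begin{equation}\label{eq:zeta}
\sum_{j:\,\ell(j)=1}|\zeta_j|^2\le C/N .
\end{equation}

\emph{Search.} By \eqref{eq:xi} and a union bound, all channels have $|\xi_k|\le N^{-1/2}$ throughout the search and $|\xi_k|\le1/N$ throughout the refinement.

Take $t=1/((4+2\epsilon)\kappa)$ and $\alpha$ small. For a feature of depth one, the event in \eqref{eq:init} has probability at least $N^{-1-3\epsilon/4}$. It depends only on the initialization, and the $\lceil N^{1+\epsilon}\rceil$ initializations are independent. So for every such feature, some channel starts in this event.

Apply Theorem~\ref{thm:path}(b) with $D=3$ and a union bound over the channels. This channel has $\chi_k\le\theta_0$ at step $\lfloor tN\rfloor$. A number of steps of order $N$ remains. By Lemma~\ref{lem:local}(i), it ends the search within $o(1)$ of the feature, up to sign.

\emph{Pruning.} By Chebyshev's inequality, the fresh batch estimates the losses of all channels to within $o(1)$. The $N$ channels just found have $T[w^4]=\kappa+o(1)$. By Lemma~\ref{lem:local}(ii), every channel scanned no later than the last of them is within $o(1)$ of a feature of depth one, up to sign. These features are orthonormal, so the scan keeps exactly one channel for each.

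\emph{Refinement.} After $\lceil\log^3N\rceil$ steps, Lemma~\ref{lem:local}(i) gives $\chi\le C(|\zeta_j|+1/N)$ for the channel of feature $j$. By \eqref{eq:zeta}, there is a signed permutation $\Pi_\ell$ such that $\Delta W=W_\ell-\Pi_{\ell-1}A_\ell\Pi_\ell^\T$ satisfies $\|\Delta W\|_F^2\le C/N$.

\emph{Output.} Since $y=\Pi_{\ell-1}A_\ell\varphi(h_\ell)$,
\[
W_\ell^\T\hat x-\Pi_\ell\varphi(h_\ell)=W_\ell^\T(\hat x-y)+(\Delta W)^\T y .
\]
By \eqref{eq:white} and $\|\Cov y\|\le C$, the right side has second moment $O(1/N)$. The map $\varphi^{-1}$ is Lipschitz, and it commutes with signed permutations because it is odd. Therefore $\E_z|\hat x_\ell-\Pi_\ell h_\ell|^2\le C/N$. Finally, $\|W_\ell\|$ and $\|B_\ell\|$ are bounded, so $\hat x_\ell$ is an odd $C$-Lipschitz function of $z$. This completes the induction.
\end{IEEEproof}

\end{document}
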